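# Clustering to minimize the sum of cluster radii: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of partitioning $n$ points of a metric space into at most $k$ clusters whose radii have the smallest possible sum. Charikar and Panigrahy gave a randomized $(3.504+\varepsilon)$-approximation that runs in time $n^{O(1/\varepsilon)}$. We give a short, self-contained proof of a stronger statement: a deterministic algorithm achieves ratio 3, with at most $k$ clusters, in $O(k^2n^9)$ arithmetic operations. Approximation schemes are now known for this problem, so our contribution is the proof rather than the ratio. It needs no binary search, continuity estimate, randomized rounding or combination of two solutions.

## 1. Introduction

The sum-radii objective charges every cluster for its radius, whereas the $k$-center objective charges only the largest one. Doddi et al. [4] studied the closely related sum of diameters and obtained a logarithmic approximation with $O(k)$ clusters. The first constant factor with at most $k$ clusters is due to Charikar and Panigrahy [3, Theorem 5.1], who achieved $3.504+\varepsilon$ in time $n^{O(1/\varepsilon)}$. Following Jain and Vazirani [8], they put a price on each cluster and search for two nearby prices that give too few and too many clusters. Most of their proof is spent on combining these two solutions, by means of a continuity estimate, a grouping procedure and a randomized selection among the groups.

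Friggstad and Jamshidian [6] refined this approach and reached 3.389. Buchem, Ettmayr, Rosado and Wiese [2] obtained $3+\varepsilon$ by a different primal–dual method. Recently, Grandoni, Gupta and Yadav [7] gave a randomized approximation scheme, and Feng et al. [5] gave a deterministic one that runs in time $n^{O(\log(1/\varepsilon))}$. Both schemes use dynamic programming over hierarchical partitions, and their analyses are much longer.

The simplest earlier proof we know of the theorem in [3] is that of Buchem et al., and it is also the closest to ours. They raise the price gradually until one additional almost tight ball brings the number of connected components down to at most $k$. They then cover every component by a single ball. The difficult step is to show that its radius is at most three times the total radius of some disjoint balls in the component. This takes a case analysis [2, Lemma 7 and Appendix C]. They avoid the simpler rule of [3], which greedily selects disjoint balls and triples them, because a change in one ball can cascade through the greedy selection [2, Section 1.1].

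In this paper we show that the cascade is harmless. It stays inside one connected component of the tripled balls and the new ball, so only that component has to be merged. For a single component we can afford an additive error, and then the centroid of a spanning tree is a good enough center. This is the content of Section 2, and it replaces both the combination step of [3] and the component lemma of [2]. In Section 3 we raise the dual variables one at a time, so that one ball changes in each step. A single inequality then bounds both the cost and the number of steps. In Section 4 we remove the additive error by guessing three balls, and obtain ratio 3.

The dual constraints, the greedy selection (which is Vitali's covering argument) and the guessing of the largest balls are taken from [3]. Raising the price inside the algorithm, stopping at one critical ball and covering a component by one ball are ideas from [2]. Components are also merged in the rounding procedure of [7]. A slow sweep of the price through a sequence of nearby solutions was used for $k$-means by Ahmadian et al. [1], and tree centroids go back to Jordan [9]. The new step is Lemma 2.3. Everything we use is proved below.

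### 1.1. Preliminaries

**Definition 1.1** (sum-radii). The input is a set $X$ of $n$ points with a metric $d$, and an integer $1\le k\le n$. A solution partitions $X$ into at most $k$ clusters and names one point of each cluster as its center. The radius of a cluster is the largest distance from its center to one of its points. The goal is to minimize the sum of the radii, and $\mathrm{Opt}$ denotes the minimum.

For $i\in X$ and $r\ge0$, the *ball* $C_i(r)$ consists of the points of $X$ within distance $r$ of $i$. A ball is always given together with its center and radius. For $B=C_i(r)$ we write $r(B)=r$ and $3B=C_i(3r)$. For a family $F$ of balls, $r(F)$ is the sum of their radii. A ball $C_i(r)$ is *standard* if $r=d(i,j)$ for some $j\in X$, so there are at most $n^2$ standard balls. The *intersection graph* of a family joins two balls when they share a point of $X$.

Every solution gives a cover of $X$ by at most $k$ standard balls of the same cost. Conversely, a cover by at most $k$ balls gives a solution of no greater cost: keep only the largest ball at each center, assign each center to its own ball, and assign every other point to any ball containing it. We therefore work with covers.

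## 2. Pruning and merging

Fix, once and for all, an order of the standard balls in which the radii do not increase. The following procedure takes a set $T$ of standard balls.

**Procedure** PRUNE$(T)$

1. Scan $T$ in the fixed order, and keep a ball if it is disjoint from all balls kept so far.
2. Return the set $F$ of balls kept.

**Lemma 2.1.** *The balls of $F$ are pairwise disjoint, and every ball of $T$ is contained in $3B$ for some $B\in F$.*

**Proof.** Disjointness is clear. Every $A\in T$ meets some $B\in F$ with $r(B)\ge r(A)$, possibly $A$ itself. Each point of $A$ is then within $r(B)+2r(A)\le 3r(B)$ of the center of $B$. □

**Lemma 2.2.** *Let $K$ be a nonempty finite family of balls of radius at most $R$ whose intersection graph is connected. Then some ball of radius at most $r(K)+R$ contains all of them.*

**Proof.** Take a rooted spanning tree of the intersection graph, and weight each ball by its radius. Let $A_0$ be a deepest vertex whose subtree weighs at least $r(K)/2$. Then every component of the tree with $A_0$ deleted weighs at most $r(K)/2$. Any ball of $K$ is the end of a tree path $A_0,A_1,\dots,A_s$, and $A_1,\dots,A_s$ lie in one such component. Since consecutive balls meet, each point of $A_s$ is within
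$$r(A_0)+2\bigl(r(A_1)+\dots+r(A_s)\bigr)\le R+r(K)$$
of the center of $A_0$. □

Changing one ball of $T$ can greatly reduce the number of balls that PRUNE returns. The next procedure takes the old output $F$ and the new ball $A$. It matches the *new* number of balls at nearly the *old* cost.

**Procedure** REPAIR$(F,A)$

1. Let $H=\{3B: B\in F\}\cup\{A\}$.
2. Let $K$ be the component of $A$ in the intersection graph of $H$, and let $U$ be the union of the balls in $K$.
3. Return $H\setminus K$ together with a smallest ball that contains $U$.

**Lemma 2.3.** *Let $Y\subseteq X$, and for each $j\in Y$ let $B_j$ be a standard ball of radius at most $\rho$ that contains $j$. Let $F$ be the result of pruning these balls. Let $F'$ be the result of pruning after one of them, $B_p$, is replaced by a standard ball $A\ni p$ of radius at most $\rho$. Then* REPAIR$(F,A)$ *covers $Y$ with at most $|F'|$ balls of total radius at most $3r(F)+4\rho$.*

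**Proof.** By Lemma 2.1, each $B_j$ is contained in a ball of $H$. Hence $H$ covers $Y$, and so does the output. The balls of $H$ have radius at most $3\rho$, so by Lemma 2.2 the output has total radius at most
$$r(H)+3\rho\le 3r(F)+4\rho .$$

It remains to count the balls. Call a ball *inner* if it is contained in $U$, and *outer* if it is disjoint from $U$. The balls of $K$ are inner, and those of $H\setminus K$ are outer because $K$ is a component. So every $B_j$, being contained in a ball of $H$, is inner or outer. Both $B_p$ and $A$ contain $p\in U$, so both are inner. The two runs of PRUNE therefore scan the same outer balls in the same order. An inner ball never meets an outer ball, so the two runs also keep the same outer balls, say $s$ of them.

The second run also keeps the first inner ball it scans, so $|F'|\ge s+1$. Each ball of $H\setminus K$ is $3B$ for an outer ball $B\in F$. Hence the output has at most $s+1$ balls. □

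## 3. Primal–dual algorithm

In this section we are given a set $Y\subseteq X$ to be covered, an integer $m\ge1$ and a bound $\rho\ge0$. A standard ball is *admissible* if its radius is at most $\rho$. Its center may be any point of $X$.

The algorithm maintains a price $z$. For each $j\in Y$ it also maintains a dual variable $\alpha_j\ge0$ and an admissible ball $B_j\ni j$. We write $\alpha(S)=\sum_{j\in S\cap Y}\alpha_j$.

**Algorithm** SWEEP$(Y,m,\rho)$

1. Set $\delta=\rho/(3m)$. For all $j\in Y$, set $\alpha_j=0$ and $B_j=C_j(0)$. Let $F$ be the result of pruning the balls $B_j$. If $|F|\le m$, return $F$.
2. In round $t=0,1,\dots,5m^2$, set $z=t\delta$ and perform steps 2a–2c for each $p\in Y$ in turn.
   - (a) Raise $\alpha_p$, possibly by zero, until some admissible ball $A\ni p$ satisfies $\alpha(A)=r(A)+z+\delta$.
   - (b) Set $B_p=A$, and let $F'$ be the result of pruning the balls $B_j$.
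   - (c) If $|F'|\le m$, return REPAIR$(F,A)$. Otherwise set $F=F'$.
3. Report failure.

### 3.1. Analysis

**Lemma 3.1.** *Throughout step 2,*
$$\alpha(B)\le r(B)+z+\delta\quad\text{for every admissible ball } B,\tag{1}$$
$$\alpha(B_j)\ge r(B_j)+z\quad\text{for every } j\in Y.\tag{2}$$

**Proof.** Inequality (1) holds initially. It is preserved because $z$ never decreases and step 2a stops at the first equality. That step does stop, since $C_p(0)$ is admissible.

For (2), the initial balls have radius 0 and are replaced in round 0, where $z=0$. A ball $B_j$ chosen in round $t$ has $\alpha(B_j)=r(B_j)+(t+1)\delta$ at that moment. The dual variables never decrease, and $B_j$ is chosen afresh in round $t+1$. So (2) holds for as long as this ball is in use. □

**Theorem 3.1.** SWEEP *performs $O(m^2n^3)$ arithmetic operations, and any family it returns covers $Y$ with at most $m$ balls. If $Y$ has a cover by at most $m$ admissible balls of total radius $P$, then* SWEEP *returns a cover of total radius at most $3P+5\rho$.*

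**Proof.** Any family returned is feasible, by construction in step 1 and by Lemma 2.3 in step 2c. Steps 2a–2c are executed $O(m^2n)$ times. Each execution takes $O(n^2)$ operations if the values $\alpha(B)$ are computed as prefix sums, with the points presorted by distance from each center. The single call to REPAIR takes $O(n^3)$ operations.

Now suppose that a cover of cost $P$ exists as stated. If step 1 returns, the cost is 0. Otherwise $|Y|>m$, and therefore $\rho>0$. Whenever step 2a is about to be executed, $F$ consists of at least $m+1$ disjoint balls from among the current $B_j$. Apply (2) to these balls and (1) to the balls of the assumed cover:
$$r(F)+(m+1)z\;\le\;\sum_{B\in F}\alpha(B)\;\le\;\alpha(Y)\;\le\;P+m(z+\delta).$$
Since $m\delta=\rho/3$, this gives
$$r(F)+z\le P+\rho/3.\tag{3}$$

As $P\le m\rho$, inequality (3) cannot hold in the last round, where $z=5m\rho/3$. So the algorithm returns from step 2c in an earlier round. By Lemma 2.3 and (3), its output has total radius at most $3r(F)+4\rho\le3P+5\rho$. □

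## 4. Approximation using at most $k$ clusters

The three largest balls of an optimal cover pay for the term $5\rho$, because we can guess them and need not triple them.

**Algorithm** SUM-RADII

1. If $k\le3$, try all families of at most $k$ standard balls and return the cheapest cover.
2. Otherwise, do the following for every triple of standard balls, with repetitions allowed.
   - (a) Let $Y$ be the set of points outside the three balls, and let $\rho$ be the smallest of the three radii.
   - (b) Run SWEEP$(Y,k-3,\rho)$. If it returns a cover of $Y$, add the three balls and record the result.
3. Return the cheapest cover recorded.

**Theorem 4.1.** *For the sum-radii problem in any finite metric space, the deterministic algorithm* SUM-RADII *finds a solution with at most $k$ clusters and cost at most $3\,\mathrm{Opt}$, using $O(k^2n^9)$ arithmetic operations.*

**Proof.** The case $k\le3$ is clear, so let $k\ge4$. There are at most $n^6$ triples. Theorem 3.1 therefore gives the running time, and shows that every recorded family covers $X$ with at most $k$ balls.

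Take an optimal cover by standard balls, padded with balls of radius 0 so that it lists exactly $k$ balls. Consider the iteration that tries its three largest balls, and let $G\ge3\rho$ be their total radius. The other $k-3$ balls are admissible, cover $Y$, and have total radius $P=\mathrm{Opt}-G$. By Theorem 3.1, this iteration records a cover of cost at most
$$G+3P+5\rho\;\le\;3G+3P\;=\;3\,\mathrm{Opt}.\qquad\square$$

For rational distances the algorithm is also polynomial in bit operations. Indeed, each $\alpha_j$ is an integer combination of the distances and $\delta$, and it lies in $[0,z+\delta]$ by (1). Theorem 4.1 thus implies [3, Theorem 5.1] for every $\varepsilon>0$.

Whichever of its points is named as center, the radius of a cluster lies between half its diameter and its diameter. So the same algorithm is a 6-approximation for the sum of cluster diameters with at most $k$ clusters.
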